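\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A One-Line Proof of the Loss Bound for\\ Active Learning with Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the bound of Pydi and Lokhande on the true loss of a pool-based active learner that selects its queries at random. They derive it with probability $1-\delta$ and a constant $c_\delta>1$, using a three-term decomposition, a variance estimate and Bernstein's inequality. We show that it follows in one line from the triangle inequality and the fact that probabilities are at most one. The bound then holds on every run, at all iterations at once, with $c_\delta=1$. No smaller constant depending only on $\delta$ is possible.
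\end{abstract}

\section{Introduction}

An active learner decides which of its unlabeled examples are worth the price of a label. When it makes this decision at random, it can correct the resulting bias by weighting each example by the inverse of its query probability \citep{beygelzimer,ganti}. \citet{pydi} build on this idea in their algorithm, Active Learning with Importance Sampling (ALIS). Their main result, Theorem~6.1 of that paper, bounds the true loss by a generalization term plus a multiple of an inverse-probability weighted ``pseudo-loss''. The query distribution of ALIS is chosen to make the second term as small as possible.

This note makes three \textit{contributions}. (a) We prove their theorem by a single chain of inequalities that uses no concentration, no independence and no outside result. (b) We obtain a stronger conclusion: the failure probability is zero, and the constant can be taken to be $1$, or even the largest query probability. (c) We give an example in which these constants are attained.

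\section{Setting}

Let $\mathcal Z$ be a distribution of pairs $z=(x,y)$ with $y\in\{-1,1\}$. At iteration $t$, the learner $\mathcal A^t$ has a real-valued predictor $f_{\mathcal A^t}$ and suffers a loss $l(z,\mathcal A^t)\in[0,\infty)$ on the pair $z$. Its \emph{true loss} is $R^t:=\E_{\mathcal Z}[l(z,\mathcal A^t)]$. We take $R^t$ to be finite, since otherwise both sides of the bounds on it are infinite.

The pool $U^t$ consists of the $n_t\ge1$ points whose labels are still hidden. We number them $z_j=(x_j,y_j)$, $j\in[n_t]$, afresh at each iteration. The \emph{pseudo-label} of $x_j$ is $\hat y_j:=-\sign(f_{\mathcal A^t}(x_j))$, where $\sign(0):=1$. Write
\begin{align*}
l_j^t:=l\big((x_j,y_j),\mathcal A^t\big),\qquad
\hat l_j^t:=l\big((x_j,\hat y_j),\mathcal A^t\big),\qquad
L^t:=\frac1{n_t}\sum_{j\in[n_t]}l_j^t,\qquad
\hat L^t:=\frac1{n_t}\sum_{j\in[n_t]}\hat l_j^t
\end{align*}
for the losses, the pseudo-losses and their averages over the pool. \citet{pydi} work with i.i.d.\ data and with losses for which the pseudo-label is the worse of the two labels, so that
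\begin{align}\label{eq_dom}
l_j^t\le\hat l_j^t\qquad\text{for all }j\in[n_t].
\end{align}
We do not need the data to be i.i.d., and we say explicitly where we use \eqref{eq_dom}.

\section{Problem Formulation and Approach}\label{sec_approach}

Let $p^t=(p_j^t)_{j\in[n_t]}$ be any probability distribution on $U^t$, where $p_j^t$ is the probability that $x_j$ is queried. Put
\begin{align*}
M_p^t:=\sum_{j\in[n_t]}\frac{\hat l_j^t}{p_j^t},
\end{align*}
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The theorem to be proved says that for each $\delta\in(0,1)$ there is a constant $c_\delta>0$ such that, with probability at least $1-\delta$,
\begin{align}\label{eq_target}
R^t\le\big|R^t-\hat L^t\big|+c_\delta\frac{M_p^t}{n_t}.
\end{align}

The original argument introduces the indicator $Q_j^t$ of the event that $x_j$ is queried and the estimator $W^t:=\frac1{n_t}\sum_j Q_j^t\,l_j^t/p_j^t$. It starts from
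\begin{align}\label{eq_three}
R^t\le|R^t-L^t|+W^t+|L^t-W^t|,
\end{align}
bounds $W^t$ by $M_p^t/n_t$, and treats the last term by Bernstein's inequality after estimating the range and the variance of its summands. The resulting constant is
\begin{align}\label{eq_old}
c_\delta=1+\frac{\log(1/\delta)}{3}\left(1+\sqrt{1+\frac{18}{\log(1/\delta)}}\right)>1.
\end{align}

Our starting point is that the indicators $Q_j^t$ appear nowhere in \eqref{eq_target}. The fluctuation $|L^t-W^t|$ arises only because $W^t$ was added and subtracted. We therefore leave $W^t$ out and compare the pool average with $M_p^t/n_t$ directly. Dividing a nonnegative number by a probability cannot decrease it, so
\begin{align}\label{eq_line}
\boxed{\;R^t\;\le\;\big|R^t-\hat L^t\big|+\frac1{n_t}\sum_{j\in[n_t]}\hat l_j^t\;\le\;\big|R^t-\hat L^t\big|+\frac1{n_t}\sum_{j\in[n_t]}\frac{\hat l_j^t}{p_j^t}.\;}
\end{align}
This is a complete proof of \eqref{eq_target}, with $c_\delta=1$ and no exceptional event.

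The first term of the stated bound \eqref{eq_target} uses pseudo-labels, whereas the first term of \eqref{eq_three}, from which it was derived, uses true labels. Section~\ref{sec_analysis} covers both versions, so nothing depends on which was intended.

\section{Related Work}

The closest work is \citet{pydi}. The bound \eqref{eq_target}, the quantity $M_p^t$ and the algorithm are theirs, and theirs is the only earlier proof of the bound that we know. The second step of \eqref{eq_line} resembles their termwise estimate of $W^t$, which uses $Q_j^t\le1$ where we use $p_j^t\le1$. Our observation is that such an estimate, applied to the pool average, makes the rest of the argument unnecessary.

They credit the pseudo-labels to \citet{wang} and adapt \eqref{eq_three} from \citet{sener}. The latter already note that, at zero training error, their core-set loss is just the average loss on the pool. They control that average by a covering radius, with high probability. In the same geometric setting, \citet{equilbey} gives a deterministic bound by comparing each pool point with its nearest labeled point. Importance-weighted estimates of the loss are analyzed by \citet{beygelzimer} for streams and by \citet{ganti} for pools. We use none of these results.

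\section{Algorithm}

For reference, Algorithm~\ref{alg} describes one iteration of ALIS. Our bound uses nothing about how the queries are drawn or how the learner is trained.

\begin{algorithm}[ht]
\caption{Iteration $t$ of ALIS \citep{pydi}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the learner $\mathcal A^t$ and the pool $U^t$
\STATE Evaluate $\hat l_j^t$ for each $j\in[n_t]$.
\STATE Take $p_j^t$ proportional to $(\hat l_j^t)^{1/2}$ (uniform, say, if all pseudo-losses vanish).
\STATE Draw a batch $V^t\subseteq U^t$ using $p^t$, and have the oracle label it.
\STATE Move $V^t$ to the labeled set, leaving $U^{t+1}=U^t\setminus V^t$.
\STATE Choose $\mathcal A^{t+1}$ to minimize $\sum_{z_j\in V^t}l(z_j,\mathcal A)/p_j^t$ over $\mathcal A$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec_analysis}

We now state the result in full. Keeping track of the largest query probability in \eqref{eq_line} improves the constant further.

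\begin{theorem}\label{thm_main}
Let $\rho^t:=\max_{j\in[n_t]}p_j^t\le1$. For any learner and any sampling distributions, on every run and at every iteration $t$,
\begin{align}\label{eq_pseudo}
R^t\le\big|R^t-\hat L^t\big|+\rho^t\frac{M_p^t}{n_t}.
\end{align}
If \eqref{eq_dom} holds, then also
\begin{align}\label{eq_true}
R^t\le\big|R^t-L^t\big|+\rho^t\frac{M_p^t}{n_t}.
\end{align}
In particular, both bounds remain valid when $\rho^t$ is replaced by any $c_\delta\ge1$, such as the constant in \eqref{eq_old}.
\end{theorem}
\begin{proof}
The argument is that of \eqref{eq_line}; Appendix~\ref{app_proofs} writes it out.
\end{proof}

\begin{remark}
The proof does not use $\sum_jp_j^t=1$. Any nonzero vector in $[0,1]^{n_t}$ will do, so the $p_j^t$ may also be the inclusion probabilities of a batch drawn with or without replacement.
\end{remark}

\begin{example}
The constants are sharp. Take the squared loss $l(z,\mathcal A)=(y-f_{\mathcal A}(x))^2$ and a hypothesis class containing only $f\equiv0$. All losses and pseudo-losses equal $1$, so $R^t=L^t=\hat L^t=1$. ALIS then samples uniformly, which gives $\rho^t=1/n_t$ and $M_p^t=n_t^2$. Thus \eqref{eq_pseudo} and \eqref{eq_true} are equalities for every pool size. Moreover, \eqref{eq_target} reads $1\le c_\delta n_t$, and for $n_t=1$ this fails with probability one whenever $c_\delta<1$. Hence $1$ is the least valid constant that depends only on $\delta$.
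\end{example}

For completeness we include the companion result that motivates the sampling rule. It too has a one-line proof, by the classical Cauchy--Schwarz argument for optimum allocation in survey sampling \citep[Chapter~5]{cochran}. \citet{pydi} prove it with a Lagrange multiplier, and use Cauchy--Schwarz for the comparison with uniform sampling.

\begin{theorem}[{\citealp[Theorem~6.3]{pydi}}]\label{thm_opt}
Suppose that $K:=\sum_{j\in[n_t]}(\hat l_j^t)^{1/2}>0$. Then the minimum of $M_p^t$ over probability distributions $p^t$ is $K^2$, and it is attained at $p_j^t=(\hat l_j^t)^{1/2}/K$.
\end{theorem}
\begin{proof}
This is also proved in Appendix~\ref{app_proofs}.
\end{proof}

\begin{remark}
The short proof clarifies what is being optimized. Once $\mathcal A^t$ and $U^t$ are fixed, the middle expression in \eqref{eq_line} is an upper bound on $R^t$ that does not involve $p^t$, and no choice of $p^t$ brings the last expression below it. So a smaller value of $M_p^t$ tightens \eqref{eq_target}, but does not by itself show that the next classifier is better.
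\end{remark}

\section{Conclusion}

The ALIS bound on the true loss is a deterministic inequality. It follows from the triangle inequality and $p_j^t\le1$, with the optimal constant $c_\delta=1$, whether its first term uses pseudo-labels or true labels. Whether square-root sampling trains a better classifier than uniform sampling is a separate question, which this bound does not decide.

\appendix

\section{Proofs}\label{app_proofs}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Since $\rho^t>0$, there is nothing to prove if $M_p^t=\infty$. Otherwise
\begin{align*}
\hat L^t=\frac1{n_t}\sum_{j\in[n_t]}p_j^t\cdot\frac{\hat l_j^t}{p_j^t}\le\rho^t\frac{M_p^t}{n_t}.
\end{align*}
Now \eqref{eq_pseudo} follows from $R^t\le|R^t-\hat L^t|+\hat L^t$. Under \eqref{eq_dom} we have $L^t\le\hat L^t$, so \eqref{eq_true} follows from $R^t\le|R^t-L^t|+L^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_opt}]
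If $M_p^t<\infty$, the Cauchy--Schwarz inequality gives
\begin{align*}
K^2=\Bigg(\sum_{j\in[n_t]}\bigg(\frac{\hat l_j^t}{p_j^t}\bigg)^{1/2}(p_j^t)^{1/2}\Bigg)^2\le M_p^t\sum_{j\in[n_t]}p_j^t=M_p^t.
\end{align*}
For $p_j^t=(\hat l_j^t)^{1/2}/K$, the $j$th term of $M_p^t$ is $K(\hat l_j^t)^{1/2}$, and these terms add up to $K^2$.
\end{proof}

\end{document}
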